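\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mI}{\mathcal I}
\newcommand{\mB}{\mathcal B}
\newcommand{\mS}{\mathcal S}
\newcommand{\Guard}{\mathsf{Guard}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\phi}{\varphi}

\title{Robust Learning in Markets: Ascending Auctions and Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive platform can infer bidders' values from their learning algorithms and then price away their surplus. Okumura (2025) showed that a lone agent can learn at the optimal rate while keeping his static information rent. We study markets in which many agents with persistent, independent values compete under a downward-closed feasibility constraint. We give one rate-optimal algorithm, which needs no knowledge of the prior, the constraint, or the rivals, that caps the platform's long-run revenue at that of Myerson's auction in every such market. If the constraint is a matroid, every asymptotically optimal policy of the platform produces the outcome of an optimal auction, so every type keeps its auction rent. An analogous guarantee holds when only some agents adopt the algorithm. We then identify the exact reach of rent protection. A deterministic strategy-proof mechanism with threshold prices can be run on rent-protecting learners if and only if an ascending auction computes it. Outside matroids, no individually rational algorithms make the platform's value equal Myerson's revenue at every prior.
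\end{abstract}

\section{Introduction}

An advertiser who hands its bidding to a learning algorithm also gives the platform a way to measure what it is willing to pay. Okumura (2025) showed that the danger is severe: against any no-external-regret algorithm, an adaptive principal takes the whole surplus. He also found a remedy for bilateral trade. The agent records the terms on offer before his behavior discloses anything, and he leaves if the terms later change.

Advertisers, however, have rivals. In an auction, a bidder's price is supposed to change as his rivals' values come to light. An algorithm that refuses every change blocks the auction. An algorithm that accepts changes cannot tell whether its price rose because a rival is strong or because the platform has learned its own value. Can learning algorithms leave room for competition and still protect their owners' information rents?

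We show that they can, and we characterize the auctions for which they can. In our model, $n$ agents have fixed, independent private values. In each period the principal may serve any set of agents in a downward-closed family. An agent sees only his own allocation and payment. The principal sees all actions, knows the algorithms, and may use any adaptive policy.

Our first result is a wrapper, the \emph{guard}, that can be placed around any bandit algorithm at an asymptotically negligible cost in stationary environments. When all agents use it, the principal earns at most the revenue of Myerson's optimal auction, whatever the feasibility constraint. If the constraint is a matroid, as with one item or $k$ identical items, she can attain this revenue, and she can do so only by delivering the allocations and payments of an optimal auction. If some agents keep their no-regret algorithms, the outcome is the optimal auction for the market in which those agents' values are public.

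Our second result describes everything that rent-protecting algorithms can implement. They might randomize, exchange messages through the principal, and release information gradually over many periods. For deterministic strategy-proof mechanisms with threshold prices, none of this helps. Such a mechanism is implementable exactly when an ascending auction computes it, and a single guarded algorithm implements all of these mechanisms.

Our third result shows that matroids are the exact boundary. Suppose the constraint is not a matroid and zero is a possible value. For any individually rational algorithms, even ones tailored to the market, there is a prior at which the principal's value does not converge to Myerson's revenue. Thus Okumura's robust learning theorem extends to a market if and only if its constraint is a matroid.

\paragraph{Related literature}
The closest work is Okumura (2025), who treats one agent and names markets with several learners as an open direction. We take from him the protection criterion, the idea of enforcing an empirical menu by exit, and the test that identifies the type of a no-regret learner (see also Brown, Schneider, and Vodrahalli, 2023). His algorithms fix each menu before any agent has disclosed anything, so prices cannot respond to rivals. His revenue bound, applied agent by agent, gives only the sum of the monopoly revenues.

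Braverman et al.\ (2018), Kumar, Schneider, and Sivan (2024), and Zhao (2026) give algorithms that cap a single-item seller at Myerson's revenue with several bidders. Cai et al.\ (2023) prove full extraction from several mean-based bidders. In those papers values are redrawn every period, so there is no lasting secret for the seller to learn.

Ascending auctions have been singled out by obvious strategy-proofness (Li, 2017), winners' privacy (Milgrom and Segal, 2020), and credibility (Akbarpour and Li, 2020; see also Banchio, Skrzypacz, and Yang, 2025). Bikhchandani et al.\ (2011) give an ascending Vickrey auction for matroids and an impossibility result for ascending auctions beyond them. Our matroid auction is a variant of theirs. Ganesh and Zhang (2025) find a matroid boundary for the credibility of a particular cryptographic auction. Our converses assume no auction format. They cover all randomized learning algorithms and require only that expected average outcomes converge. Misrepresenting the rivals is the deviation studied by Akbarpour and Li. Our forbidden configuration, and the device of stopping when someone first discloses information, have antecedents in private computation (Kushilevitz, 1992; Maji, Prabhakaran, and Rosulek, 2009).

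\paragraph{Roadmap}
Sections~\ref{s:model} and~\ref{s:bench} set out the market and the benchmark. Section~\ref{s:guard} defines the guard and states its guarantees. Section~\ref{s:limits} gives the two characterizations, and Section~\ref{s:conc} discusses what remains open. The appendix contains the proofs.

\section{Model}\label{s:model}

\subsection{The market and learning algorithms}

The agents are $N=\{1,\dots,n\}$. Agent $i$ has a fixed value $\theta_i$ in a finite set $\Theta\subset[0,1)$ with at least two positive elements. The family $\mI\subseteq2^N$ of feasible sets is closed under subsets and contains all singletons. It is a \emph{matroid} if, whenever $S,S'\in\mI$ and $|S|<|S'|$, some element of $S'\setminus S$ can feasibly be added to $S$. Let $\mathcal X=\conv\{\mathbf 1_S:S\in\mI\}$.

There are $T$ periods. In each, every agent picks one of $K\ge2$ actions, including an opt-out action $a_0$. Simultaneously, the principal picks a mechanism, which maps action profiles to a set in $\mI$ and payments in $[0,1]^N$. An agent who plays $a_0$ is not served and pays nothing. Agent $i$ observes only his own action, allocation $x\in\{0,1\}$, and payment $p$, and he earns $\theta_ix-p$. The principal observes all actions. She may randomize and condition on the entire past.

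An \emph{algorithm} maps $(\theta_i,T)$ to a behavioral strategy. Agents may use different algorithms. They randomize independently and have no other channel of communication. The case $n=1$ is Okumura's model, which we call the \emph{bilateral problem}. For fixed $\theta_{-i}$, a bilateral principal facing $i$ can simulate the rest of the market. Bilateral guarantees therefore hold in the market at every type profile.

\subsection{Outcomes and the principal's responses}

A \emph{table} $D=(x(\theta),p(\theta))_{\theta\in\Theta^N}$ has $x(\theta)\in\mathcal X$ and $p(\theta)\in[0,1]^N$. Given the algorithms, each strategy of the principal generates the table of expected time-average allocations and payments. A \emph{limit outcome} is a limit of such tables along some sequence of horizons tending to infinity. It is \emph{implementable} if the sequence can include every horizon.

The principal knows the algorithms and holds a prior $\pi=\prod_i\pi_i$, which the agents do not know. All priors in this paper are product distributions. Her revenue is $\Rev(D;\pi)=\E_\pi\sum_ip_i(\theta)$, and $V_T(\pi)$ is its supremum over her $T$-period strategies. A sequence of strategies is \emph{asymptotically optimal} if its revenue is $V_T(\pi)-o(1)$.

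\subsection{Learning criteria}

These criteria refer to the bilateral problem. Regret is the expected total utility of the best fixed action against the realized mechanisms, less the algorithm's expected total utility. The maximum over actions is taken outside the expectation. Let $\Reg_T$ be the supremum of regret over types and strategies of the principal. Let $\Reg^{\rm st}_T$ be the supremum over types and \emph{stationary} strategies, which draw mechanisms i.i.d.

An algorithm has \emph{no external regret} if $\Reg_T=o(T)$. It is \emph{consistent} if $\Reg_T^{\rm st}=o(T)$ and \emph{rate-optimal} if $\Reg^{\rm st}_T=\widetilde O(\sqrt T)$. For example, EXP3 has $\Reg_T=O(\sqrt{KT\log K})$ (Auer et al., 2002). An algorithm is \emph{individually rational} if its expected average utility is at least $-o(1)$, uniformly over types and strategies. Comparison with $a_0$ shows that no external regret implies individual rationality.

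\section{Information rents in a market}\label{s:bench}

To allow for partial adoption, fix a set $G\subseteq N$ of protected agents. Let $\mathcal F_G$ be the set of tables such that, for all $\theta$,
\begin{align*}
\theta_ix_i(\theta)-p_i(\theta)&\ge0&&(i\in N),\\
\theta_ix_i(\theta)-p_i(\theta)&\ge\theta_ix_i(s,\theta_{-i})-p_i(s,\theta_{-i})&&(i\in G,\ s\in\Theta).
\end{align*}
Let $\Rev_G^*(\pi)$ be the maximum revenue on $\mathcal F_G$, and let $\mathcal D_G^*(\pi)$ be the set of maximizers. These are the optimal auctions when values outside $G$ are public. We omit the subscript when $G=N$, so $\Rev^*(\pi)$ is the optimal revenue of Myerson (1981). The \emph{auction rent} of agent $i$ with value $s$ is
\[
u^*_{G,i}(s,\pi)=\min_{D\in\mathcal D_G^*(\pi)}\E_{\theta_{-i}}\bigl[s\,x_i(s,\theta_{-i})-p_i(s,\theta_{-i})\bigr].
\]

\begin{df}
The algorithms satisfy \emph{no dynamic rent extraction} (for $G$) if the following holds for every full-support $\pi$ and every asymptotically optimal sequence. For each $i\in G$ and $s\in\Theta$, the limit inferior of $i$'s expected average utility given $\theta_i=s$ is at least $u^*_{G,i}(s,\pi)$.
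\end{df}

For $n=1$ this is Okumura's criterion.

\section{A robust learning algorithm}\label{s:guard}

\subsection{The guard}

Let $\mB$ be any algorithm. For $T\ge2$, put
\[
m=\lceil\sqrt T\rceil,\qquad Q=\lceil\log T\rceil,\qquad \rho=\sqrt{2\log T/m}.
\]
A \emph{sweep} plays the $K$ actions once each, in a fixed order. It is \emph{live} if at least one of its outcomes differs from $(0,0)$. To \emph{quit} is to play $a_0$ forever. For an agent with value $s$, the algorithm $\Guard(\mB)$ runs the following phases until the horizon ends.

\paragraph{Phase 1: waiting.}
Play sweeps, and group the live ones into consecutive \emph{rounds} of $m$. At the end of a round, quit if none of its periods gave strictly positive utility. After surviving $Q$ rounds, go to Phase 2.

\paragraph{Phase 2: recording the menu.}
Play $m$ more sweeps. Let $(\hat x(a),\hat p(a))$ be the average outcome of action $a$ in this phase. Put $v(a)=s\hat x(a)-\hat p(a)$ and $g(a)=\max_{a'}v(a')-v(a)$.

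\paragraph{Phase 3: audited learning.}
All sums here run over the Phase-3 periods so far. Follow a fresh copy of $\mB(s,T)$ while $\sum g(a_t)\le8\rho T$. After that, play a fixed maximizer of $v$. Quit as soon as
\[
\Bigl|\sum\bigl(x_t-\hat x(a_t)\bigr)\Bigr|>2\rho T\quad\text{or}\quad\Bigl|\sum\bigl(p_t-\hat p(a_t)\bigr)\Bigr|>2\rho T.
\]

Phases 2 and 3 adapt Okumura's menu test. Phase 1 makes room for competition. It tolerates changing terms and delay, and the only way it discloses information is by leaving for good.

\subsection{Learning, revenue, and rent guarantees}

\begin{prop}[Learning]\label{p:learn}
The stationary regret of $\Guard(\mB)$ is at most $2\Reg_T^{\rm st}(\mB)+O(K\sqrt T\log T)$. On every path, its average utility is at least $-\widetilde O(T^{-1/4})$. In particular, $\Guard(\mathrm{EXP3})$ is rate-optimal and individually rational.
\end{prop}

\begin{thm}[Robust learning in markets]\label{t:main}
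Let each agent in $G$ use the guard around an arbitrary algorithm, and let $\pi$ have full support.
\begin{enumerate}
\item Suppose the other agents use individually rational algorithms. For every $\mI$,
\[
\limsup_{T}V_T(\pi)\le\Rev_G^*(\pi),
\]
and every limit outcome with revenue $\Rev_G^*(\pi)$ belongs to $\mathcal D_G^*(\pi)$.
\item Suppose $\mI$ is a matroid and the other agents have no external regret. Then $V_T(\pi)\to\Rev_G^*(\pi)$. Every limit outcome of an asymptotically optimal sequence belongs to $\mathcal D^*_G(\pi)$, and no dynamic rent extraction holds for $G$.
\end{enumerate}
\end{thm}

In part 2, agents outside $G$ earn zero in the limit, while those in $G$ keep their auction rents. Adopting the guard is thus weakly better than keeping a no-regret algorithm, whichever rivals adopt it.

The main difficulty lies in part 1. The outcome of play need not be incentive compatible. After learning an agent's value, the principal can use it against his rivals, and she can drop him although she would have served a lower type. We use the order in which information arrives. Each agent's value is learned either when he quits or after his menu is fixed. Working backward through these events, we replace one agent's payment at a time by his virtual surplus. A one-agent inequality, valid for an arbitrary cost of service, shows that the replacement never lowers the principal's payoff. Its equality case recovers incentive compatibility, and hence the rents. For part 2, the principal runs an ascending auction during Phase 1.

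\section{Limits of rent protection}\label{s:limits}

\subsection{The implementable mechanisms}

\begin{df}
An algorithm is \emph{safe} if it is individually rational and, in the bilateral problem,
\begin{equation}\label{e:safe}
\limsup_TV_T(\pi)\le\max_{r\in\Theta}r\Pr\nolimits_\pi[\theta\ge r]\quad\text{for every full-support }\pi.
\end{equation}
\end{df}

Okumura (2025, Proposition 5) proves that bilateral no dynamic rent extraction implies \eqref{e:safe}. Hence every individually rational algorithm that protects its owner when he is alone is safe.

A \emph{threshold mechanism} is given by prices $r_i(\theta_{-i})\in(\Theta\setminus\{0\})\cup\{\infty\}$ such that $\{i:\theta_i\ge r_i(\theta_{-i})\}$ is always feasible. These agents are served and pay their prices, and the others get $(0,0)$. This is the usual form of a deterministic strategy-proof mechanism that never serves a zero value.

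\begin{df}
In an \emph{ascending auction}, each agent starts active, with a clock $\ell_i=\min\Theta$. At each step the auctioneer, as a function of the history, picks an active agent and does one of two things.
\begin{itemize}
\item \emph{Raise.} The agent leaves if $\theta_i=\ell_i$. Otherwise his clock moves to the next element of $\Theta$.
\item \emph{Lock} (allowed if $\ell_i>0$). His clock is frozen, he announces $\theta_i$, and he ceases to be active.
\end{itemize}
When nobody is active, she serves a feasible set of locked agents at their clock prices.
\end{df}

A \emph{box} is a nonempty product $R=\prod_iR_i\subseteq\Theta^N$. It is a \emph{deadlock} of a threshold mechanism if it is not a single profile and, for every $i$ with $|R_i|\ge2$, the price $r_i$ takes on $R_{-i}$ both the value $\min R_i$ and some other value in $R_i$.

\begin{eg}\label{x:dead}
Agent 1 has value $H$ and conflicts with agents 2 and 3. The latter can be served together, and each has value $L$ or $H$, where $0<L<H$. For suitable priors, the optimal auction serves the pair unless both have value $L$. Each of them faces price $L$ if his partner's value is $H$, and price $H$ otherwise. This is a deadlock: whoever speaks first does so while his own price is still open.
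\end{eg}

\begin{thm}[Characterization]\label{t:char}
For a threshold mechanism, the following are equivalent.
\begin{enumerate}
\item[(a)] It is a limit outcome under some profile of safe algorithms.
\item[(b)] It has no deadlock.
\item[(c)] Some ascending auction produces its outcome at every type profile.
\item[(d)] It is implementable when every agent uses $\Guard(\mathrm{EXP3})$.
\end{enumerate}
\end{thm}

The main step is that (a) implies (b). In a deadlock, stop at the first action that nearly rules out a type of some agent. At that moment all of his rivals' types in the box are still plausible. A bilateral principal who simulates the rivals can therefore steer him toward either of two prices. Under an equal-revenue prior, both prices already meet \eqref{e:safe} with equality. Choosing between them after seeing the evidence violates it. The gain does not shrink with the number of periods.

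\subsection{Matroids are necessary}

\begin{thm}\label{t:conv}
Suppose $0\in\Theta$ and $\mI$ is not a matroid. For every profile of individually rational algorithms, there is a full-support prior $\pi$ at which $V_T(\pi)$ does not converge to $\Rev^*(\pi)$.
\end{thm}

The theorem assumes neither consistency nor safety, and it allows the principal to raise her revenue through any table. The proof shows that matching Myerson's revenue at all priors forces the deadlock of Example~\ref{x:dead}. Together with Proposition~\ref{p:learn} and Theorem~\ref{t:main}, it gives the dichotomy.

\begin{cor}
Suppose $0\in\Theta$. There exist consistent, individually rational algorithms that satisfy no dynamic rent extraction and have $V_T(\pi)\to\Rev^*(\pi)$ for every full-support prior if and only if $\mI$ is a matroid. The rate-optimal algorithm $\Guard(\mathrm{EXP3})$ works for all matroids.
\end{cor}

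\section{Conclusion}\label{s:conc}

Learning algorithms can protect persistent private values without obstructing competition. Among threshold mechanisms, protection leaves exactly the ascending auctions available. These suffice for optimal revenue exactly in matroid markets.

Three limitations remain. Our results use independent values and a known horizon. The learning guarantee concerns terms that are stationary from the agent's point of view, and we do not claim that guarded agents reach equilibrium in an arbitrary fixed auction. Finally, Theorem~\ref{t:conv} leaves open whether, outside matroids, agents could secure their auction rents by holding the principal strictly below Myerson's revenue.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Akbarpour, M., and S. Li (2020). Credible auctions: A trilemma. \emph{Econometrica} 88(2).

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32(1).

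Banchio, M., A. Skrzypacz, and F. Yang (2025). Dynamic threats to credible auctions. arXiv:2509.21439.

Bikhchandani, S., S. de Vries, J. Schummer, and R. Vohra (2011). An ascending Vickrey auction for selling bases of a matroid. \emph{Operations Research} 59(2).

Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg (2018). Selling to a no-regret buyer. \emph{EC}.

Brown, W., J. Schneider, and K. Vodrahalli (2023). Is learning in games good for the learners? \emph{NeurIPS}.

Cai, L., S. M. Weinberg, E. Wildenhain, and S. Zhang (2023). Selling to multiple no-regret buyers. arXiv:2307.04175.

Elkind, E. (2007). Designing and learning optimal finite support auctions. \emph{SODA}.

Ganesh, A., and Q. Zhang (2025). Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592.

Kumar, R., J. Schneider, and B. Sivan (2024). Strategically-robust learning algorithms for bidding in first-price auctions. \emph{EC}.

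Kushilevitz, E. (1992). Privacy and communication complexity. \emph{SIAM Journal on Discrete Mathematics} 5(2).

Li, S. (2017). Obviously strategy-proof mechanisms. \emph{American Economic Review} 107(11).

Maji, H., M. Prabhakaran, and M. Rosulek (2009). Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation. \emph{TCC}.

Milgrom, P., and I. Segal (2020). Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy} 128(1).

Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6(1).

Okumura, K. (2025). Robust learning with private information. arXiv:2505.05341. Numbering follows the version with the algorithms G-UE and G-SE.

Schrijver, A. (2003). \emph{Combinatorial Optimization}. Springer.

Zhao, J. (2026). From no-regret to strategically robust learning in repeated auctions. arXiv:2601.03853.
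\par\endgroup

\appendix
\section*{Appendix}

Throughout, $n$, $K$, and $\Theta$ are fixed and $T$ is large.

\section{Learning guarantees (Proposition~\ref{p:learn})}

\emph{Pathwise bounds.} Since $0\le g\le2$ and $\rho T\ge2$, the rules of the guard give three facts on every path.
\begin{itemize}
\item[(P1)] Phases 1 and 2 contain at most $K(Q+1)m=o(T)$ periods with a nonzero outcome.
\item[(P2)] The sum of $g(a_t)$ over Phase 3 is at most $9\rho T$.
\item[(P3)] Over any interval in Phase 3, the sums of $x_t-\hat x(a_t)$ and of $p_t-\hat p(a_t)$ are at most $6\rho T$ in absolute value.
\end{itemize}
Because $\max v\ge v(a_0)=0$, total utility is at least $-K(Q+1)m-21\rho T$. This is the pathwise claim.

\emph{Stationary regret.} Fix a stationary strategy. Let $\mu(a)$ be the mean utility of action $a$, let $\mu^*=\max_a\mu(a)\ge0$, and put $\Delta(a)=\mu^*-\mu(a)$. Regret equals $\E\sum_t\Delta(a_t)$. Let $\xi$ be the probability that a sweep is live. Then $|\mu(a)|\le\xi$, so we may assume $\xi>0$. Each sweep costs at most $2K\xi$, and Phase 1 has at most $Qm/\xi$ sweeps in expectation. Phases 1 and 2 therefore cost at most $2K(Q+1)m$.

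Live sweeps are i.i.d., and each contains a period of positive utility with probability at least $\mu^*$. Quitting in Phase 1 thus costs at most $T\mu^*Qe^{-m\mu^*}\le QT/m$.

By Hoeffding's inequality and its maximal version for martingales, the following hold with probability at least $1-4(K+1)T^{-4}$. Every $\hat x(a)$ and $\hat p(a)$ is within $\rho$ of its mean. Every Phase-3 partial sum of allocations or payments, centered at the means of the chosen actions, is at most $\rho T$ in absolute value. On this event the agent does not quit in Phase 3, and $|g(a)-\Delta(a)|\le4\rho$.

Let $Z$ be the sum of $\Delta(a_t)$ over the periods in which $\mB$ is followed. These periods form an initial segment of a run of $\mB$, and $\Delta\ge0$. Hence $\E Z\le\Reg_T^{\rm st}(\mB)$. On the good event, $\mB$ is abandoned only if $Z>8\rho T-4\rho T$, and the fixed action then costs at most $4\rho T<Z$. So Phase 3 and any later periods cost at most $2\Reg_T^{\rm st}(\mB)+o(1)$. \qed

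\section{The static benchmark}\label{a:static}

We recall Myerson's theory for finite types (Myerson, 1981; Elkind, 2007). Fix one agent with a full-support prior $\pi$, and put $q(r)=\Pr[\theta\ge r]$. Take the least concave majorant of the origin and the points $(q(r),rq(r))$. The \emph{ironed virtual value} $\phi(s)$ is its slope on $[q(s)-\pi(s),q(s)]$. Then $\phi$ is nondecreasing and
\begin{equation}\label{e:iron}
rq(r)\le\sum_{s\ge r}\pi(s)\phi(s),
\end{equation}
with equality if $r$ is the lowest type with virtual value $\phi(r)$. Moreover,
\begin{equation}\label{e:strict}
\phi(s)\le s,\quad\text{with strict inequality unless }s=\max\Theta.
\end{equation}
Indeed, the first linear piece joins the origin to the point of the top type. Any other type $s$ belongs to a piece joining the points of types $r\le s<r'$. Its slope is $r-(r'-r)q(r')/(q(r)-q(r'))<r$.

A \emph{price lottery} on $\{s\in\Theta:s\ge\ell\}$ has the form $(x(s),p(s))=\sum_{\ell\le r\le s}\lambda_r(1,r)$, where $\lambda\ge0$ and $\sum\lambda_r\le1$. It is incentive compatible (IC) and individually rational (IR). Conversely, an IC and IR rule on this set has $x$ nondecreasing and $p(\ell)\le\ell x(\ell)$. For consecutive types $s^-<s$, it has $p(s)-p(s^-)\le s(x(s)-x(s^-))$. Its payments are thus at most those of the price lottery with the same allocation. By \eqref{e:iron},
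\begin{equation}\label{e:my}
\sum_{s\ge\ell}\pi(s)p(s)\le\sum_{s\ge\ell}\pi(s)\phi(s)x(s),\quad\text{with equality only for a price lottery.}
\end{equation}

In the market, let $\phi_i$ be the ironed virtual value for $i\in G$, and put $\phi_i(s)=s$ for $i\notin G$. Then
\begin{equation}\label{e:opt}
\Rev_G^*(\pi)=\E\max_{S\in\mI}\sum_{i\in S}\phi_i(\theta_i).
\end{equation}
The upper bound follows from \eqref{e:my}. It is attained by any monotone maximizing rule that depends only on virtual values, with threshold prices in $G$ and prices $\theta_i$ outside $G$. Breaking ties by a fixed order on sets gives such a rule.

\section{The revenue ceiling (Theorem~\ref{t:main}, part 1)}

\subsection{One agent who may be dropped}

The next proof starts by deleting unprofitable items from a menu, a familiar step in nonlinear pricing.

\begin{lem}\label{l:prune}
Let $Y\subset[0,1]$ be finite with $0\in Y$, and let $W:Y\to\mathbb R$ be arbitrary. For types $s\ge\ell$, let $(x(s),p(s))\in Y\times[0,1]$. Suppose each type whose pair is not $(0,0)$ weakly prefers it to $(0,0)$ and to every other type's pair. Then
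\[
\sum_{s\ge\ell}\pi(s)\bigl[p(s)+W(x(s))\bigr]\le\sum_{s\ge\ell}\pi(s)\max_{y\in Y}\bigl[\phi(s)y+W(y)\bigr].
\]
If equality holds, $(x,p)$ is a price lottery and each $x(s)$ attains the maximum.
\end{lem}

\begin{proof}
Normalize $W(0)=0$, and call $p+W(x)$ the profit of a pair $(x,p)$. Form the menu consisting of $(0,0)$ and the assigned pairs with nonnegative profit. Let each type whose pair is nonzero and on the menu keep it. Let every other type choose a favorite pair from the menu. The resulting rule $(x',p')$ is IC and IR. No type's profit has fallen, and negative profits have risen strictly. Applying \eqref{e:my} to $(x',p')$ proves the inequality.

Suppose equality holds. Then no profit has changed, so every nonzero pair was kept. Also, $(x',p')$ is a price lottery and each $x'(s)$ attains the maximum. It remains to show that a type $s_0$ with original pair $(0,0)$ has $x'(s_0)=0$.

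Suppose not. Then $s_0$ chose another type's pair, so at least two types have $x'>0$. The lowest such type $r$ is therefore below $\max\Theta$. By \eqref{e:strict}, its profit is
\[
rx'(r)+W(x'(r))>\phi(r)x'(r)+W(x'(r))\ge0.
\]
Between consecutive types $s^-<s$, profit changes by
\[
s\bigl(x'(s)-x'(s^-)\bigr)+W(x'(s))-W(x'(s^-)).
\]
This is nonnegative, because $x'$ is nondecreasing, $s\ge\phi(s)$, and $x'(s)$ is a maximizer. So $s_0$ now yields strictly positive profit, whereas it yielded zero before. This is a contradiction.
\end{proof}

\subsection{Sequential tables}

A \emph{state} $(A,R)$ consists of a set $A\subseteq G$ and a box $R$, where $R_i=\{s\in\Theta:s\ge\ell_i\}$ with $\ell_i\in\Theta$ for $i\in A$, and $R_i$ is a singleton for $i\notin A$. Given $j\in A$, write $R[s]=\{\theta\in R:\theta_j=s\}$.

For $\eta\ge0$, call a table \emph{$\eta$-sequential on $(A,R)$} if $A=\emptyset$ or, recursively, one of the following holds for some $j\in A$.
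\begin{itemize}
\item \emph{Exit.} We have $(x_j,p_j)=(0,0)$ on $R[\ell_j]$. The table is $\eta$-sequential on $(A\setminus\{j\},R[\ell_j])$ and, if $\ell_j<\max\Theta$, on $(A,R\setminus R[\ell_j])$.
\item \emph{Choice.} For all $\theta,\theta'\in R$ with $(x_j(\theta),p_j(\theta))\ne(0,0)$,
\begin{equation}\label{e:choice}
\theta_jx_j(\theta)-p_j(\theta)\ge\max\{0,\ \theta_jx_j(\theta')-p_j(\theta')\}-\eta.
\end{equation}
The table is $\eta$-sequential on $(A\setminus\{j\},R[s])$ for each $s\in R_j$.
\end{itemize}

Let $\mS_\eta$ be the set of tables that have $p_i=\theta_ix_i$ for all $i\notin G$ and are $\eta$-sequential on $(G,\Theta^G\times\{\theta_{N\setminus G}\})$ for every $\theta_{N\setminus G}$. There are finitely many recursion trees, and each imposes closed conditions. Hence the sets $\mS_\eta$ are compact and decrease to $\mS_0$ as $\eta\downarrow0$.

Write $\E_R$ for expectation under $\pi$ conditional on $R$. Virtual values always refer to the original prior.

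\begin{lem}\label{l:induct}
Let a table be $0$-sequential on $(A,R)$. Let $Y$ consist of $0$ and all numbers $x_i(\theta)$ in the table. For every $F:Y^A\to\mathbb R$,
\[
\E_R\Bigl[\sum_{i\in A}p_i+F(x_A)\Bigr]\le\E_R\max_{y\in Y^A}\Bigl[\sum_{i\in A}\phi_i(\theta_i)y_i+F(y)\Bigr].
\]
If equality holds, then $x_A(\theta)$ attains the maximum at every $\theta\in R$, and each $i\in A$ faces a price lottery on $R_i$ for every $\theta_{-i}\in R_{-i}$.
\end{lem}

\begin{proof}
We use induction on the recursion tree. The case $A=\emptyset$ is trivial. Otherwise put $B=A\setminus\{j\}$.

\emph{Exit.} Apply the induction hypothesis on $R[\ell_j]$ with $F(0,\cdot)$, and on the rest of $R$ with $F$. Restricting the maximum to $y_j=0$ cannot raise it, so the inequality follows. Equality forces equality in each of these bounds. The equality claims follow, because a price lottery remains one when a lower type with outcome $(0,0)$ is added.

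\emph{Choice.} Let $O(s)=\{(x_j(\theta),p_j(\theta)):\theta\in R[s]\}$. Writing $\phi_B\cdot y=\sum_{i\in B}\phi_i(\theta_i)y_i$, define
\[
F_s(y)=\max_{(x,p)\in O(s)}[p+F(x,y)],\qquad W_{\theta_B}(x)=\max_{y\in Y^B}[\phi_B\cdot y+F(x,y)].
\]
Then
\begin{align*}
\E_R\Bigl[p_j+\sum_{i\in B}p_i+F(x_j,x_B)\Bigr]
&\le\E_R\Bigl[\sum_{i\in B}p_i+F_{\theta_j}(x_B)\Bigr]\\
&\le\E_R\max_{y}\bigl[\phi_B\cdot y+F_{\theta_j}(y)\bigr]
=\E_R\max_{(x,p)\in O(\theta_j)}\bigl[p+W_{\theta_B}(x)\bigr]\\
&\le\E_R\max_{x\in Y}\bigl[\phi_j(\theta_j)x+W_{\theta_B}(x)\bigr].
\end{align*}
The second inequality is the induction hypothesis on each $R[s]$. For the third, fix $\theta_B$, which by independence leaves the law of $\theta_j$ unchanged. Select a maximizer from each $O(s)$. By \eqref{e:choice}, any such selection satisfies the hypothesis of Lemma~\ref{l:prune}. The last line is the required bound.

Suppose equality holds throughout. Equality in the first two steps shows that, at each $\theta$, the actual pair $(x_j,p_j)$ and vector $x_B$ jointly maximize $p+\phi_B\cdot y+F(x,y)$ over $O(\theta_j)\times Y^B$. So $x_B$ attains $W_{\theta_B}(x_j)$, and we may use the actual pairs as the selection in the third step. By Lemma~\ref{l:prune}, they form a price lottery and $x_j$ attains the last maximum. Hence $x_A$ attains the joint maximum. Agents in $B$ face price lotteries by the induction hypothesis.
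\end{proof}

\subsection{Play against the guard is sequential}

\begin{lem}\label{l:repr}
Let $D$ be a limit outcome when the agents in $G$ use the guard. Obtain $D^+$ by replacing $p_i$ with $\theta_ix_i$ for each $i\notin G$. Then $D^+\in\conv\mS_0$.
\end{lem}

\begin{proof}
Generate all randomization from seeds independent of the types, and fix the seeds. Play is now a deterministic function of $\theta$. Fix an integer $M$, and cut time into $M$ blocks of length $\lfloor T/M\rfloor$, discarding the remainder.

For each block, define a table as follows. An agent in $G$ gets his average outcome over the block if he is in Phase 3 throughout it, and $(0,0)$ otherwise. An agent outside $G$ gets his average allocation $x_i$ and pays $\theta_ix_i$. The allocations lie in $\mathcal X$, since $\mI$ is downward closed. We claim that this table lies in $\mS_\eta$ with $\eta=66\rho M$.

Fix $\theta_{N\setminus G}$ and follow play in time order. We maintain states $(A,R)$ such that the history so far is the same at all profiles in $R$, and $A$ is the set of guarded agents still in Phase 1 or 2. Agents in $A$ act independently of their types. Every other agent has the same type throughout $R$. So the next period's play is also the same throughout $R$. At the end of the period, process the agents $j\in A$ one at a time.

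If $j$ has completed a round, the types that quit form an initial segment of $R_j$, because $sx-p$ is nondecreasing in $s$. They never reach Phase 3. Apply Exit to each of them in increasing order.

If $j$ has completed Phase 2, his recorded menu is the same throughout $R$. Let $v^*(s)\ge0$ be the highest utility of type $s$ on that menu. By (P3), any nonzero block outcome of $j$ is within $12\rho M$, in each coordinate, of the average of the menu entries he played. It therefore gives each type $s$ at most $v^*(s)+24\rho M$. By (P2), it gives his own type at least $v^*(\theta_j)-42\rho M$. This is \eqref{e:choice}, so apply Choice.

Continue separately in each resulting state. Agents still in $A$ at the horizon have zero block outcomes, so Choice applies to them vacuously. This proves the claim.

The average of the block tables over blocks and seeds lies in $\conv\mS_\eta$. On each path, at most two blocks lie only partly in a given agent's Phase 3. By (P1), this average is within $2/M+o(1)$ of $D^+$ in every coordinate. Let $T\to\infty$ along the sequence defining $D$, so that $\eta\to0$. Then let $M\to\infty$.
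\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, part 1]
Take a table in $\mS_0$. For each $\theta_{N\setminus G}$, apply Lemma~\ref{l:induct} with $A=G$ and
\[
F(y)=\max\Bigl\{\sum_{i\notin G}\theta_iz_i:(y,z)\in\mathcal X\Bigr\},
\]
setting $F(y)=-n$ if no such $z$ exists. Payments outside $G$ total at most $F(x_G)$. An infeasible $y$ does no better than $y=0$ in the maximum. By \eqref{e:opt}, the table's revenue is at most $\Rev_G^*(\pi)$. If it equals this bound, all agents in $G$ face price lotteries, so the table lies in $\mathcal F_G$.

Now let $D$ be a limit outcome. Individual rationality gives $p_i\le\theta_ix_i$ at every profile. By Lemma~\ref{l:repr},
\[
\Rev(D;\pi)\le\Rev(D^+;\pi)\le\Rev_G^*(\pi).
\]
The set of tables is compact, so this also bounds $\limsup V_T(\pi)$. If equality holds, full support gives $D=D^+$. Then $D$ is a convex combination of tables in $\mathcal D_G^*(\pi)$, which is a convex set.
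\end{proof}

\section{Running an ascending auction (Theorem~\ref{t:main}, part 2)}

Fix an action $b\ne a_0$. To \emph{offer price $r$} to an agent is to give him $(1,r)$ at $b$ and $(0,0)$ at other actions. To \emph{idle} him is to give $(0,0)$ at every action. The next lemma is the test from Okumura (2025, Theorem 1), with an initial delay.

\begin{lem}\label{l:test}
Fix $\delta>0$ and an algorithm with no external regret. There is a sequence of $O_\delta(\Reg_T+1)$ offers from which the principal identifies the agent's type with probability at least $1-\delta$. The offers may be preceded by any fixed number of idle periods, provided they fit in the horizon.
\end{lem}

\begin{proof}
Let $r_1,\dots,r_{|\Theta|-1}$ be the midpoints between consecutive types, and let $d$ be half the smallest gap between types. Put $t_0=0$. In block $k$, offer $r_k$ for
\[
n_k=\lceil2|\Theta|(\Reg_T+1+t_{k-1})/(\delta d)\rceil
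\]
periods, and put $t_k=t_{k-1}+n_k$. The total length is as claimed.

A mistake in block $k$ is buying when $\theta<r_k$ or not buying when $\theta>r_k$. The law of play in the block is unchanged if the agent is idled forever after it. Under that strategy, compare with $b$ if $\theta>r_k$ and with $a_0$ otherwise. This gives $d\,\E[\text{mistakes}]\le\Reg_T+t_{k-1}$. By Markov's inequality, mistakes fill at least half the block with probability at most $\delta/|\Theta|$. If this happens in no block, the majority choices identify the type.
\end{proof}

In a mixed market, we let the auctioneer know $\theta_{N\setminus G}$ and run an ascending auction among $G$. Her final feasible set may include agents outside $G$ with positive values, who pay their values.

\begin{lem}\label{l:run}
Let the agents in $G$ use the guard, and let the others have no external regret. Suppose that the auction ignores announcements, or that each guard surrounds an algorithm with $\Reg_T=O(\sqrt T)$. Then the auction's outcome is implementable.
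\end{lem}

\begin{proof}
Fix $\delta>0$ smaller than every positive type. The principal proceeds in three stages. In the first two she makes offers to one agent at a time and idles the rest.

First, she tests each agent outside $G$ by Lemma~\ref{l:test}. This takes $o(T)$ periods, during which no guarded agent has a live sweep.

Second, she runs the auction, starting each step at the beginning of a sweep. To raise $i$, she offers him $\ell_i$ for $m$ sweeps. These form one round, and he quits exactly when $\theta_i=\ell_i$. One idle sweep shows her whether he has quit. Each agent is raised at most $|\Theta|<Q$ times. To lock $i$, she offers $\ell_i-\delta$ until his Phase 2 ends. He does not quit, and he records exactly this offer as his menu. If she needs his announcement, she then applies Lemma~\ref{l:test} to his inner algorithm. If a test result contradicts earlier responses, she idles everyone from then on.

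She pads the second stage to a fixed length $O_\delta(\sqrt T\log T)=o(\rho T)$. So during it no agent in Phase 3 quits or abandons his inner algorithm.

Third, she makes a constant offer to each selected agent until the horizon. The price is $\ell_i-\delta$ in $G$, and the estimated value less $\delta$ outside $G$. A selected guarded agent now faces his recorded menu, so he never quits. By (P2), he misses at most $9\rho T/\delta$ purchases.

Fix the true profile $\theta$, and consider the auxiliary strategy that uses the true types in place of all test results. Under it the auction is run correctly. A selected agent outside $G$ misses at most $(\Reg_T+o(T))/\delta$ purchases in expectation, by comparison with $b$. So the outcome is within $\delta+o(1)$ of the auction's. With the same seeds, the actual and auxiliary plays agree unless some test errs, which has probability at most $n\delta$. Letting $\delta\to0$ slowly enough with $T$ completes the proof.
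\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, part 2]
At a profile $\theta$, order the agents by decreasing $\phi_i(\theta_i)$, breaking ties by index. Agent $i$ \emph{wins} if $\phi_i(\theta_i)>0$ and he is not in the matroid span of those ahead of him. This is the greedy algorithm, so it maximizes virtual surplus, and it is monotone. Let $r_i$ be its thresholds. With the payments of Appendix~\ref{a:static}, it earns $\Rev_G^*(\pi)$.

Raising the type of a winner $j$ leaves the set of winners unchanged. To see this, move $j$ forward one place at a time. When he passes $k$, let $P$ be the set ahead of both. Only the status of $k$ could change, and only if $k\in\operatorname{span}(P\cup\{j\})\setminus\operatorname{span}(P)$. By the exchange property, $j$ would then lie in $\operatorname{span}(P\cup\{k\})$ and would not have been a winner.

Define an ascending auction as follows. Let $\ell$ be the profile of clocks in $G$ and true values outside $G$. Pick the active agent $i$ who comes last among active agents at $\ell$. Lock him if he wins at $\ell$, and raise him otherwise. At the end, serve the winners at $\ell$. Announcements are ignored.

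Call $\theta$ compatible if $\theta_j\ge\ell_j$ for active and locked agents, and $\theta_j=\ell_j$ for all others. We show by induction that at every compatible profile, agents who have left lose, locked agents have $r_j=\ell_j$, and active agents have $r_j\ge\ell_j$.

Take a compatible $\theta$ with $\theta_i=\ell_i$. Lower the locked agents' types to their clocks, one at a time. They win before and after, so the winners do not change. Then lower the other active agents' types to their clocks. They stay ahead of $i$, so his status does not change. Thus $i$ wins at $\theta$ exactly when he wins at $\ell$, and the step preserves the induction claim.

At the end, the winners at the true profile are those at $\ell$, and the clocks of locked agents are their thresholds. By Lemma~\ref{l:run}, $\liminf V_T(\pi)\ge\Rev_G^*(\pi)$. Part 1 now gives convergence, and it places every limit outcome of an asymptotically optimal sequence in $\mathcal D_G^*(\pi)$. For the rent bound, take a convergent subsequence along which the given type's utility tends to its limit inferior.
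\end{proof}

\section{Limits of rent protection (Theorems~\ref{t:char} and~\ref{t:conv})}

The functions $V_T$ and $\Rev^*$ are Lipschitz in the prior, uniformly in $T$. So \eqref{e:safe} extends to priors without full support. The same is true of the statement that $V_T(\pi)\to\Rev^*(\pi)$ for all full-support $\pi$.

\subsection{Safe algorithms cannot resolve a deadlock}

\begin{lem}\label{l:dead}
Let $(x,p)$ be a limit outcome and $R$ a box. Put $\ell_i=\min R_i$, and suppose $J=\{i:|R_i|\ge2\}$ is nonempty. Suppose each $i\in J$ uses a safe algorithm and has $\ell_i>0$. Then it is impossible that every $i\in J$ has profiles $\alpha,\beta\in R_{-i}$ and a type $r\in R_i\setminus\{\ell_i\}$ such that, for all $s\in R_i$,
\begin{equation}\label{e:dead}
(x_i,p_i)(s,\alpha)=(1,\ell_i),\qquad(x_i,p_i)(s,\beta)=\mathbf 1\{s\ge r\}\,(1,r).
\end{equation}
This remains true if, for agents with $|R_i|=2$, the first identity is required only at $s=\ell_i$.
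\end{lem}

\begin{proof}
Suppose otherwise, and work along the strategies that generate the limit outcome. Let $\kappa$ be the smallest gap in $\Theta\cup\{0\}$. Put $\varepsilon=\kappa/4$ and $c=\varepsilon^n$.

\emph{Step 1: some type is nearly ruled out early.}
List each period's draws in order: first the mechanism, then the actions of agents $1,\dots,n$. For a partial history $h$, let $w_i(s;h)$ be the product of the probabilities that type $s$ of agent $i$ assigns to his actions in $h$. The law $\Pb_\theta$ of the history has density $\prod_iw_i(\theta_i;h)$ with respect to a measure independent of $\theta$. On histories where every $w_i(\ell_i;h)$ is positive, put $\Lambda_i(s)=w_i(s;h)/w_i(\ell_i;h)$. On those histories,
\begin{equation}\label{e:lr}
d\Pb_\theta=\prod_i\Lambda_i(\theta_i)\,d\Pb_\ell.
\end{equation}
The events $F$ and $E$ below are restricted to such histories.

Let $\tau$ be the first action after which $\Lambda_i(k)\le\varepsilon$ for some $i\in J$ and $k\in R_i$. Let $F$ be the event that $\tau$ does not occur in the first $\lfloor T/2\rfloor$ periods. By \eqref{e:lr}, the laws of those periods satisfy $\Pb_\theta\ge c\Pb_\ell$ on $F$ for every $\theta\in R$. Take any $i\in J$, and let $U$ be the event that he is served in at least half of those periods. By \eqref{e:dead},
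\[
c\Pb_\ell(F)\le\Pb_{(\ell_i,\alpha)}(U^c)+\Pb_{(\ell_i,\beta)}(U)\longrightarrow0.
\]
So along a subsequence there are fixed $i\in J$ and $k\in R_i$ such that $\Pb_\ell(E)\to e>0$. Here $E$ is the event that $\tau$ is an action of $i$ in the first $\lfloor T/2\rfloor$ periods and that $\Lambda_i(k)\le\varepsilon$ at $\tau$.

Let $\alpha,\beta,r$ belong to this $i$. An action changes only the acting agent's ratios. Hence on $E$, at time $\tau$,
\[
\Lambda^\gamma:=\prod_{j\ne i}\Lambda_j(\gamma_j)\ge c\qquad(\gamma\in\{\alpha,\beta\}).
\]

\emph{Step 2: switching the simulated rivals.}
Let $\sigma_\gamma$ be the bilateral strategy against $i$ that simulates the market with rival types $\gamma$. Define $\sigma_{\beta\to\alpha}$ to follow $\sigma_\beta$, with one change. On $E$, with probability $c/\Lambda^\beta$, all rival actions after $\tau$ are drawn using the types $\alpha$. Define $\sigma_{\alpha\to\beta}$ symmetrically, with probability $c/\Lambda^\alpha$.

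These are valid bilateral strategies. The principal knows the algorithms, so she can compute the ratios. A switch within a period causes no difficulty: she draws the rest of the period in advance for each possible action of $i$, and the results define her mechanism.

Given the history at $\tau$, let $X_s^\gamma$ and $P_s^\gamma$ be the expected total allocation and payment of type $s$ from the current period on, divided by $T$, when the rivals continue as $\gamma$. Both lie in $[0,1]$. By \eqref{e:lr}, under type $s$ the histories at which a switch occurs have measure $c\,\mathbf 1_E\Lambda_i(s)\,d\Pb_\ell$. This is the same in both directions. Therefore switching from $\beta$ to $\alpha$ changes the expected average payment of type $s$ by
\[
\zeta_s=c\,\E_\ell\bigl[\mathbf 1_E\Lambda_i(s)(P_s^\alpha-P_s^\beta)\bigr],
\]
and switching from $\alpha$ to $\beta$ changes it by $-\zeta_s$. Pass to a subsequence on which these numbers converge, and write $\zeta_s$ for the limits. By the definition of $E$,
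\begin{equation}\label{e:small}
|\zeta_k|\le c\varepsilon e.
\end{equation}

\emph{Step 3: the switch matters for the lowest type.}
In this step the type is $\ell_i$, and we omit it from the subscripts of $X$ and $P$. Under $\sigma_\beta$ his average payment tends to zero, so $c\,\E_\ell[\mathbf 1_EP^\beta]\to0$. Under $\sigma_\alpha$ the expected fraction of periods without service tends to zero. At least half of the periods remain on $E$, so $\liminf\E_\ell[\mathbf 1_EX^\alpha]\ge e/2$.

Now modify $\sigma_{\alpha\to\beta}$ so that, in place of switching, the principal gives him $(0,0)$ from the current period on. His average utility under $\sigma_\alpha$ tends to zero. Under the modified strategy it is therefore
\[
o(1)-c\,\E_\ell\bigl[\mathbf 1_E(\ell_iX^\alpha-P^\alpha)\bigr].
\]
Individual rationality gives $\liminf\E_\ell[\mathbf 1_EP^\alpha]\ge\ell_ie/2$. Thus
\begin{equation}\label{e:large}
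\zeta_{\ell_i}\ge c\ell_ie/2.
\end{equation}

\emph{Step 4: equal-revenue priors.}
For $Z\subseteq R_i$ containing $\ell_i$ and $r$, let $\pi_Z$ be the prior on $Z$ with $\Pr[\theta\ge z]=\ell_i/z$ for $z\in Z$. The bound in \eqref{e:safe} equals $\ell_i$ at this prior. By \eqref{e:dead}, both $\sigma_\beta$ and $\sigma_\alpha$ attain it in the limit. Safety applied to $\sigma_{\beta\to\alpha}$ gives $\pi_Z\cdot\zeta\le0$. Applied to $\sigma_{\alpha\to\beta}$, it gives $\pi_Z\cdot\zeta\ge0$.

The vector $d_s=\ell_i-r\mathbf 1\{s\ge r\}$ also satisfies $\pi_Z\cdot d=0$. So $\zeta-(\zeta_{\ell_i}/\ell_i)d$ vanishes at $\ell_i$ and is orthogonal to every $\pi_Z$. Taking $Z=\{\ell_i,r\}$ shows that it vanishes at $r$. Taking $Z=\{\ell_i,r,k\}$ then shows that it vanishes at $k$. Since $|d_k|\ge\kappa$, \eqref{e:large} gives $|\zeta_k|\ge c\kappa e/2$. This contradicts \eqref{e:small}.

If $|R_i|=2$, then $k=r$. The single inequality $\pi_{\{\ell_i,r\}}\cdot\zeta\le0$ gives $\zeta_r\le-(r-\ell_i)\zeta_{\ell_i}/\ell_i$, and the same contradiction follows. This argument uses the first identity in \eqref{e:dead} only at $s=\ell_i$.
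\end{proof}

\subsection{The characterization (Theorem~\ref{t:char})}

\begin{proof}
Lemma~\ref{l:dead} shows that (a) implies (b). Lemma~\ref{l:run} shows that (c) implies (d). The guard is safe by Proposition~\ref{p:learn} and Theorem~\ref{t:main} with $n=1$, so (d) implies (a).

Assume (b). We build the auction step by step. Let $R_i=\{s\in\Theta:s\ge\ell_i\}$ for active agents, and let $R_i$ contain only the known type for the others. We maintain three properties on $R$: agents who have left lose, locked agents have $r_i\in\{\ell_i,\infty\}$, and active agents have $r_i\ge\ell_i$.

If an active agent's clock is at $\max\Theta$, lock him. Otherwise the active agents are exactly those with $|R_i|\ge2$. Since $R$ is not a deadlock, some active $i$ falls into one of two cases. If $r_i>\ell_i$ throughout $R_{-i}$, raise him. If $r_i$ takes the value $\ell_i$ and no other finite value, then $\ell_i>0$, and we lock him. Each step preserves the three properties.

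When nobody is active, the profile is known. Serving the locked agents with finite prices gives the mechanism's outcome. This proves (c).
\end{proof}

\subsection{Necessity of matroids (Theorem~\ref{t:conv})}

\begin{proof}
A nonempty downward-closed family is a matroid if augmentation holds for all feasible $S,S'$ with $|S\setminus S'|=1$ and $|S'\setminus S|=2$ (Schrijver, 2003, Theorem 39.1). So, after relabeling, there is a set $C$ disjoint from $\{1,2,3\}$ such that
\[
C\cup\{1\},\ C\cup\{2,3\}\in\mI,\qquad C\cup\{1,2\},\ C\cup\{1,3\}\notin\mI.
\]
In particular,
\begin{equation}\label{e:omit}
\text{a feasible set containing 2 or 3 omits a member of }C\cup\{1\}.
\end{equation}

Suppose that $V_T(\pi)\to\Rev^*(\pi)$ for all full-support priors, and hence for all priors. If everyone except $i$ surely has value zero, $\Rev^*$ is the optimal posted-price revenue from $i$. The principal can run any bilateral strategy on $i$ while idling the others. Every agent's algorithm is therefore safe.

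\emph{A family of priors.} Fix positive types $L<H$. Give the agents in $C\cup\{1\}$ value $H$, and those outside $C\cup\{1,2,3\}$ value zero. Agent $i\in\{2,3\}$ has value $H$ with probability $z_i$ and $L$ otherwise. Put $\psi_i(H)=H$ and $\psi_i(L)=(L-z_iH)/(1-z_i)$. Restrict $z_2,z_3$ to an open interval $I$, just below $L/H$, on which $0<\psi_i(L)<H/2$. We name profiles by $(\theta_2,\theta_3)$.

In a table in $\mathcal F_N$, the IR constraint of $L$ and the IC constraint of $H$ give $\E p_i\le\E[\psi_i(\theta_i)x_i]$ for $i=2,3$. By \eqref{e:omit}, revenue is at most
\[
|C|H+\E\max\{H,\ \psi_2(\theta_2)+\psi_3(\theta_3)\}.
\]
The following threshold mechanism attains this bound. Agents in $C$ face price $H$. Agent 1 faces price $H$ if $\theta_2,\theta_3<H$, and is excluded otherwise. Each of agents 2 and 3 faces $L$ if the other's value is at least $H$, and $H$ otherwise. Everyone else is excluded. Thus $\Rev^*=\E_z\,\omega$ for $z\in I^2$, where
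\[
\omega(L,L)=|C|H+H,\quad\omega(H,L)=\omega(L,H)=|C|H+H+L,\quad\omega(H,H)=|C|H+2L.
\]

\emph{Total payments.} Fix $z^0\in I^2$, and take a limit outcome $(x,p)$ of an asymptotically optimal sequence at that prior. The same strategies are available at every prior. So $f(z)=\E_z[\sum_ip_i-\omega]$ is nonpositive on $I^2$ and zero at $z^0$. The function $f$ is affine in each coordinate. At an interior maximum its linear terms vanish, and then its product term must vanish as well. Hence $f$ is the zero polynomial, and $\sum_ip_i=\omega$ at each of the four profiles.

\emph{Individual payments.} At $(H,L)$, \eqref{e:omit} shows that the total value of a feasible set is at most $\omega(H,L)$, with equality only if the set contains both 2 and 3. Individual rationality then forces
\[
(x_2,p_2)(H,L)=(1,H),\qquad(x_3,p_3)(H,L)=(1,L).
\]
The symmetric statement holds at $(L,H)$.

Apply safety to agent 2, with agent 3 simulated at $L$ and with the equal-revenue prior on $\{L,H\}$. This gives $(1-L/H)p_2(L,L)+L\le L$, so $p_2(L,L)=0$. Likewise $p_3(L,L)=0$. The agents in $C\cup\{1\}$ therefore pay all of $\omega(L,L)$, so each is served with probability one. By \eqref{e:omit}, $x_2(L,L)=x_3(L,L)=0$.

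For each of agents 2 and 3, let $\alpha$ give the partner value $H$, let $\beta$ give him value $L$, and put $r=H$. The box of these four profiles then contradicts the last sentence of Lemma~\ref{l:dead}.
\end{proof}

\end{document}
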